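\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}

\def\RR{\mathbb R}
\def\cA{\mathcal A}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\title{An Approximation Scheme for Constrained MDPs of Bounded Transition Width, and the Limits of Local Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained and chance-constrained Markov decision processes, or (C)C-MDPs, model planning under a bound on expected cost or on the probability of failure. This work concerns their deterministic Markov policies over a fixed horizon. Khonji (2022) stated a fully polynomial-time approximation scheme for instances with local transitions. We show that this statement fails unless P${}={}$NP, even when each state shares its future with at most one other state of its level. We then prove a replacement under a new assumption, bounded \emph{transition width}. It covers the trees of small clusters for which the earlier algorithm was designed, and also all MDP graphs of bounded treewidth and all low-rank MDPs, where every pair of states may share a future. For input size $N$, width $w$ and any fixed number of cost and chance constraints, we obtain a $1-\epsilon$ fraction of the optimal utility within $1+\epsilon$ times the budgets in time $(N/\epsilon)^{O(w)}$. Neither relaxation can be removed, and the exponent is optimal up to a constant factor under the Exponential Time Hypothesis. A variant never exceeds a budget, is always $(1-\epsilon)$-optimal, and takes fully polynomial time outside an arbitrarily small set of budgets.
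\end{abstract}

\section{Introduction}
A \emph{Markov decision process} (MDP) describes an agent that collects utility while its actions move it randomly between states. A \emph{constrained} MDP (C-MDP) also limits the expected use of a resource, such as the battery of a vehicle \cite{altman}. A \emph{chance-constrained} MDP (CC-MDP) limits the probability of ever failing, for instance by a collision or by missing the goal of a stochastic shortest path problem. Randomized policies for C-MDP can be optimized by linear programming \cite{altman}. Deterministic policies are easier to inspect and to execute, but optimizing them is NP-hard \cite{feinberg,kjw,delgrange}.

Their approximability depends on whether the agent has memory. For history-dependent deterministic policies, McMahan gave a \emph{fully polynomial-time approximation scheme} (FPTAS) for one constraint \cite{mcmahan24}, and later bicriteria schemes for several constraints \cite{mcmahan25}. Such policies may act differently in the same state at the same time. These results therefore do not apply to \emph{Markov} policies, which fix one action per state and time. For constraints imposed after every history, Gan and Mandal \cite{gan} likewise approximate history-dependent policies, and they prove that stationary ones are hard to approximate.

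The closest earlier work, and to our knowledge the strongest positive claim for deterministic Markov policies, is by Khonji \cite{khonji}. Its main theorem asserts an FPTAS for one constraint under \emph{local transitions}, meaning that each state shares reachable states with at most a constant number $\psi$ of states of its level. The algorithm treats the MDP as a tree of clusters of at most $\psi$ states. This is restrictive: one goal state that is reachable from everywhere already makes each level a single cluster.

In this work, we correct that theorem and extend it well beyond trees of clusters. We introduce the \emph{transition width} $w$, which measures the dimension of the probability flow across a cut instead of the number of states involved. It is $O(\psi)$ for clusters of size $\psi$, $O(\tau)$ for treewidth $\tau$, and $O(d)$ for transitions of rank $d$. For input size $N$ and any fixed number of cost and chance constraints, we prove the following.
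\begin{itemize}
\item A Markov policy with utility at least $(1-\epsilon)\OPT$ that exceeds each budget by a factor of at most $1+\epsilon$ can be found in time $(N/\epsilon)^{O(w)}$. No decomposition has to be supplied (Theorem~\ref{thm:main}).
\item An \emph{exactly feasible} Markov policy with utility at least $(1-\epsilon)\OPT$ can be found in time $(N/(\epsilon\eta))^{O(w)}$, except for a set of budgets of length $\eta$ on the logarithmic scale. On that set the algorithm is still correct but may be slower (Theorem~\ref{thm:exact}).
\end{itemize}
These results are weaker than the statement in \cite{khonji} in two respects, and both are forced unless P${}={}$NP. First, exact feasibility at \emph{every} budget allows no positive approximation ratio, even for clusters of two states (Theorem~\ref{thm:two}). Second, locality as literally defined does not bound the cluster size, and by itself it allows no approximation scheme even if the budget is doubled (Theorem~\ref{thm:local}). We also show that the exponent $O(w)$ is optimal under the Exponential Time Hypothesis (ETH) (Theorem~\ref{thm:eth}).

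Several ingredients have precedents. Geometric rounding underlies approximate Pareto sets \cite{py}, approximation schemes over graph decompositions \cite{lampis}, and the FPTAS for influence diagrams with bounded treewidth and bounded variable domains \cite{maua}. For an MDP, the last condition amounts to boundedly many states per level. Transition width adapts rank-width \cite{os06} and its directed version \cite{kante}. Tables indexed by what a part sends and what it expects to receive are a known device on rank decompositions \cite{btv}. What we add is a cut rank that accounts for the choice of actions, and a discretization of the flow across a cut that has small relative error in every coordinate although its exponent depends only on that rank.

\section{Problem Definition}
This section fixes the model, the structural assumptions and the notion of approximation.

\subsection{C-MDP.}
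We work with the time-expanded model, as in \cite{khonji}. The state set $V$ is a disjoint union of levels $\cS_0=\{s_0\},\cS_1,\dots,\cS_h$, where $h\ge1$. We write $n=|V|$ and $\overline X=V\setminus X$. For $k<h$, an action $a\in\cA$ moves $s\in\cS_k$ to $t\in\cS_{k+1}$ with probability $T(s,a,t)$. It yields utility $U(s,a)\ge0$ and cost $C(s,a)\ge0$. All other values of $T$, $U$ and $C$ are zero. The \emph{MDP graph} has an edge from $s$ to $t$ if $T(s,a,t)>0$ for some $a$, and every state is reachable from $s_0$ in this graph.

A \emph{policy} is always deterministic and Markov, that is, a map $\pi:V\to\cA$. Its transition matrix is $T_\pi(s,t)=T(s,\pi(s),t)$. The task is to maximize the expected total utility subject to a budget on the expected total cost.

\subsection{CC-MDP.}
In CC-MDP, a visit to $s$ causes a failure independently with probability $r(s)$, and the probability of at least one failure must not exceed a budget $\Delta$. We treat both models at once. There are $m$ constraints with budgets $P=(P_1,\dots,P_m)\ge0$. Among them, $q$ are chance constraints with failure probabilities $r_1,\dots,r_q$, and the others are cost constraints.

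Put $g_0=1$ and $g_i=1-r_i$ for $1\le i\le q$. Define the \emph{flows} of $\pi$ by
\begin{equation}\label{eq:flow}
\mu^i_\pi(t)=[t=s_0]+\sum_{s\in V}\mu^i_\pi(s)\,g_i(s)\,T_\pi(s,t),\qquad i=0,\dots,q,
\end{equation}
where $[\cdot]$ is an indicator. Thus $\mu^0_\pi(t)$ is the probability of reaching $t$. For $i\ge1$, $\mu^i_\pi(t)$ is the probability of reaching $t$ with no earlier failure of type $i$. Summing over the place of the first such failure shows that its probability is $\sum_s\mu^i_\pi(s)r_i(s)$. Hence the utility $F_0$ and the constrained quantities $F_1,\dots,F_m$ all have the form $F_j(\pi)=F_j(\pi,V)$, where
\[
F_j(\pi,X)=\sum_{s\in X}\mu^{i(j)}_\pi(s)\,f_j(s,\pi(s))
\]
for an index $i(j)$ and a non-negative input function $f_j$. The problem is
\[
\textsc{((C)C-MDP)}\qquad \OPT(P)=\max\{F_0(\pi): F_j(\pi)\le P_j\text{ for }j=1,\dots,m\},
\]
with $\OPT(P)=-\infty$ if no policy is feasible.

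Let $N\ge n|\cA|$ be the bit length of the instance without its budgets, with the rational data listed for every state of $V$. Running times omit a polynomial factor in the bit length of $P$.

\subsection{Assumptions.}
Let $\Reach(s)$ be the set of states of $\cS_h$ reachable from $s$. Two states of the same level \emph{overlap} if their $\Reach$ sets intersect. An instance has \emph{$\psi$-local transitions} \cite{khonji} if every state overlaps at most $\psi$ states, counting itself. A \emph{cluster} is a connected component of the overlap relation.

Clusters of size at most $\psi$ imply $\psi$-local transitions. The converse fails because overlap is not transitive. The tree of groups of states used in \cite{khonji} requires the stronger property, since overlapping states must lie in the same group.

For $X\subseteq V$, let $T_\pi[X,\overline X]$ be the submatrix with rows $X$ and columns $\overline X$. Define
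\[
\rho(X)=\max_\pi\ \rank T_\pi[X,\overline X],\qquad \lambda(X)=\rho(X)+\rho(\overline X).
\]

\begin{definition}[Transition Width]
A \emph{decomposition} is a rooted tree whose leaves are the states and whose other nodes have two children each. A node is identified with the set of leaves below it. The \emph{width} of the decomposition is the maximum of $\lambda(X)$ over its nodes $X$. The \emph{transition width} $w$ is the least width of a decomposition.
\end{definition}

Note that $w\ge\lambda(\{s_0\})\ge1$. The next lemma gives three classes of bounded width. The third contains the finite linear MDPs of dimension $d$ \cite{jin}, whose graphs can be complete between consecutive levels.

\begin{lemma}\label{lem:classes}
The following bounds hold for any horizon and any number of actions.
\begin{enumerate}
\item[(a)] If the undirected MDP graph has treewidth $\tau$, then $w\le2\tau+2$.
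\item[(b)] If every cluster has at most $\psi$ states, then $w\le4\psi$.
\item[(c)] If for each $k<h$ the matrix $T$ with rows $\cS_k\times\cA$ and columns $\cS_{k+1}$ has rank at most $d$, then $w\le2d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Root a tree decomposition of width $\tau$. For each state $s$, attach a marked leaf with bag $\{s\}$ below a bag containing $s$, and duplicate bags to make the tree binary. Fix a node with bag $B$, and let $X$ be the set of states whose marked leaves lie below it. Suppose an edge joins $s\in X$ and $t\notin X$. The nodes whose bags contain $s$ or $t$ form a connected subtree containing both marked leaves, so $B$ contains $s$ or $t$. Hence the nonzero entries of $T_\pi[X,\overline X]$ are covered by $\tau+1$ rows and columns in total, and so are those of $T_\pi[\overline X,X]$. This gives $\lambda(X)\le2\tau+2$. Deleting subtrees without marked leaves and suppressing nodes with one child yields a decomposition.

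(b) If $t$ and $t'$ overlap, possibly with $t=t'$, then each predecessor of $t$ overlaps each predecessor of $t'$. So all predecessors of a cluster $J\ne\{s_0\}$ lie in one cluster, which we call its parent. Give each cluster the bag consisting of itself and its parent. This is a tree decomposition of width at most $2\psi-1$, and (a) applies.

(c) Order the states by level, and take the decomposition whose nodes are the singletons and the prefixes of this order. A singleton has $\lambda\le2\le2d$. No edge enters a prefix. If the prefix ends in level $k$, then the edges leaving it go from $\cS_{k-1}$ to $\cS_k$ or from $\cS_k$ to $\cS_{k+1}$. Each of these two blocks has rank at most $d$ under every policy.
\end{proof}

\subsection{Benchmark.}
An FPTAS returns a feasible policy of utility at least $(1-\epsilon)\OPT(P)$ in time polynomial in $N$ and $1/\epsilon$. We call $\pi$ an \emph{$\epsilon$-bicriteria solution} if
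\[
F_0(\pi)\ge(1-\epsilon)\OPT(P)\quad\text{and}\quad F_j(\pi)\le(1+\epsilon)P_j\quad\text{for }j=1,\dots,m.
\]
Our algorithm computes a stronger object that does not depend on the budgets.

\begin{definition}[Cover]
A set $\Pi$ of policies is a \emph{$\delta$-cover} if for every policy $\pi$ there is $\hat\pi\in\Pi$ with
$F_j(\pi)/(1+\delta)\le F_j(\hat\pi)\le(1+\delta)F_j(\pi)$ for all $j=0,\dots,m$.
\end{definition}

\section{Algorithm}
We first find a decomposition and discretize the flow across each of its cuts. A dynamic program then computes a cover. The last subsection uses covers to obtain exactly feasible policies.

\subsection{Computing a Decomposition}
The rows $T(s,a,\cdot)$ of all actions together can span a space of large dimension even when $\rho(X)$ is small. The next lemma shows that only a few states are responsible for this.

\begin{lemma}\label{lem:cut}
Given $X\subseteq V$, one can compute in polynomial time both $\rho(X)$ and a set $Z\subseteq X$ with $|Z|+\dim W\le\rho(X)$, where $W\subseteq\RR^{\overline X}$ is the span of the vectors $T(s,a,\cdot)|_{\overline X}$ with $s\in X\setminus Z$ and $a\in\cA$.
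\end{lemma}
\begin{proof}
On $X\times\cA$, consider the linear matroid of the vectors $T(s,a,\cdot)|_{\overline X}$ and the partition matroid that allows one pair per state. Let $\rank_1$ and $\rank_2$ be their rank functions. Every common independent set extends to a policy, and every row basis of $T_\pi[X,\overline X]$ gives a common independent set. So the largest such set has size $\rho(X)$.

Edmonds' matroid intersection algorithm \cite[Ch.~41]{schrijver} finds this size in polynomial time, together with a set $E$ such that
\[
\rho(X)=\rank_1(E)+\rank_2\big((X\times\cA)\setminus E\big).
\]
Let $Z$ be the set of states that occur in a pair outside $E$. The second term equals $|Z|$. The first is at least $\dim W$, because $(X\setminus Z)\times\cA\subseteq E$.
\end{proof}

\begin{lemma}\label{lem:dec}
A decomposition of width $w$ can be computed in time $N^{O(w)}$.
\end{lemma}
\begin{proof}
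Take indeterminates $x_{s,a}$ and let $G(s,t)=\sum_a x_{s,a}T(s,a,t)$. The determinant is linear in each row. Hence a minor of $G$ with row set $I$ is the sum, over all $\pi:I\to\cA$, of the monomial $\prod_{s\in I}x_{s,\pi(s)}$ times the same minor of $T_\pi$. These monomials are distinct, so $\rho(X)=\rank G[X,\overline X]$ over the field of rational functions.

Every matrix over a field satisfies
\begin{align*}
&\rank G[I,J]+\rank G[I',J']\\
&\qquad\ge\rank G[I\cap I',J\cup J']+\rank G[I\cup I',J\cap J']
\end{align*}
(see \cite{murota,os06}). So $\rho$ is submodular. Therefore $\lambda$ is a \emph{connectivity function}: it is integer-valued, symmetric and submodular, and $\lambda(\varnothing)=0$.

For a connectivity function on $n$ elements that can be evaluated in time $\gamma$, Oum and Seymour \cite{os07} find a branch-decomposition of width at most $k$, if one exists, in time $O(\gamma n^{8k+9}\log n)$; see also \cite[Thm.~2.1]{ko}. A branch-decomposition is a decomposition in our sense with its root suppressed. We evaluate $\lambda$ by Lemma~\ref{lem:cut} and try $k=1,2,\dots$ in turn.
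\end{proof}

\subsection{Discretizing the Flow across a Cut}
Fix $\delta\in(0,1]$ with $1/\delta$ an integer. Let $\beta=1+\delta/(8n^2)$, let $K$ be the least integer with $\beta^K\ge2^N$, and define
\[
\Gamma=\{0\}\cup\{\beta^{-K},\beta^{-K+1},\dots,\beta^K\}.
\]
Then $|\Gamma|=O(Nn^2/\delta)$, and the members of $\Gamma$ have bit length polynomial in $N/\delta$.

For non-negative numbers write $x\approx_\nu y$ if $\beta^{-\nu}y\le x\le\beta^\nu y$. For vectors this is meant in every coordinate. The relation is symmetric and is preserved by sums and by non-negative scaling. Moreover, $x\approx_\nu y\approx_{\nu'}z$ implies $x\approx_{\nu+\nu'}z$.

The \emph{outflow} of $X$ under $\pi$ is the vector $\Phi^i_\pi(X)\in\RR^{\overline X}$ given by
\[
\Phi^i_\pi(X)(t)=\sum_{s\in X}\mu^i_\pi(s)\,g_i(s)\,T_\pi(s,t).
\]

\begin{lemma}\label{lem:range}
All numbers $\Phi^i_\pi(X)(t)$ and $F_j(\pi,X)$ lie in $\{0\}\cup[2^{-N},2^N]$.
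\end{lemma}
\begin{proof}
Flows and outflows are probabilities, and the input numbers sum to at most $2^N$. This gives the upper bound. Expanding \eqref{eq:flow} along paths writes each quantity as a sum of non-negative products. A product uses each input entry at most once, either as given or as $1-r_i(s)$. So a positive product is at least the reciprocal of the product of all input denominators, and hence at least $2^{-N}$.
\end{proof}

Rounding each coordinate of an outflow separately gives up to $|\Gamma|^n$ candidates. Rounding its coefficients in a fixed basis does not control relative errors, because of cancellation. We instead move the outflow to a vertex of a small polytope inside its subspace.

\begin{lemma}\label{lem:net}
For every $X\subseteq V$ there is a list $\cL(X)$ of at most $(|\cA|\,n\,|\Gamma|)^{\rho(X)}$ non-negative vectors such that every outflow $\Phi^i_\pi(X)$ satisfies $\Phi^i_\pi(X)\approx_1y$ for some $y\in\cL(X)$. The vectors have bit length polynomial in $N/\delta$, and the list can be computed in time $(N/\delta)^{O(\rho(X)+1)}$.
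\end{lemma}
\begin{proof}
Take $Z$ and $W$ from Lemma~\ref{lem:cut}. For each $\alpha:Z\to\cA$, let $W_\alpha$ be the span of $W$ and the vectors $T(s,\alpha(s),\cdot)|_{\overline X}$ with $s\in Z$. Its dimension $d$ is at most $\rho(X)$. Enumerate all sets of $d$ coordinates that are linearly independent as functionals on $W_\alpha$, and all assignments of values from $\Gamma$ to them. Each choice determines one vector of $W_\alpha$ by a linear system. Add this vector to $\cL(X)$ if it is non-negative. For $d=0$ this adds the zero vector. The bounds on size, bit length and time follow.

Now let $x=\Phi^i_\pi(X)$ and $\alpha=\pi|_Z$, so that $x\in W_\alpha$. If $x(t)=0$, let $Q_t=\{0\}$. Otherwise let $Q_t$ be a closed interval between consecutive positive members of $\Gamma$ that contains $x(t)$, which exists by Lemma~\ref{lem:range}. The polytope
\[
\{y\in W_\alpha: y(t)\in Q_t\text{ for all }t\in\overline X\}
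\]
is bounded and contains $x$, so it has a vertex $y$. At $y$, some $d$ constraints that are linearly independent on $W_\alpha$ are tight. Hence $y\in\cL(X)$. Since $x(t),y(t)\in Q_t$ for every $t$, we have $x\approx_1y$.
\end{proof}

In particular, $\cL(\varnothing)$ contains only the zero vector of $\RR^V$, and $\cL(V)$ contains only the empty vector.

\subsection{Approximation Scheme for (C)C-MDP under Bounded Transition Width}
The dynamic program has one table per node $X$ of the decomposition. Its cells are indexed by \emph{signatures}, which consist of
\[
\inn^i_X\in\cL(\overline X),\quad \out^i_X\in\cL(X)\quad(i=0,\dots,q),\qquad z_X\in\Gamma^{m+1}.
\]
These estimate the flow entering each state of $X$ from outside, the flow that $X$ sends to each outside state, and the contributions $F_j(\pi,X)$.

At a leaf $X=\{s\}$, put $\hat\mu^i(s)=[s=s_0]+\inn^i_X(s)$. The signature is \emph{accepted} if some action $a$ satisfies, for all $i$ and $j$,
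\begin{align}
\out^i_X(t)&\approx_2\hat\mu^i(s)\,g_i(s)\,T(s,a,t)\qquad(t\ne s),\label{eq:l1}\\
z_X(j)&\approx_2\hat\mu^{i(j)}(s)\,f_j(s,a).\label{eq:l2}
\end{align}
At a node $X$ with children $Y$ and $Y'$, a signature is accepted if some accepted signatures of $Y$ and $Y'$ satisfy, for all $i$,
\begin{align}
\out^i_X(t)&\approx_2\out^i_Y(t)+\out^i_{Y'}(t)&&(t\notin X),\label{eq:j1}\\
\inn^i_Y(t)&\approx_2\inn^i_X(t)+\out^i_{Y'}(t)&&(t\in Y),\label{eq:j2}\\
\inn^i_{Y'}(t)&\approx_2\inn^i_X(t)+\out^i_Y(t)&&(t\in Y'),\label{eq:j3}\\
z_X&\approx_2z_Y+z_{Y'}.\label{eq:j4}
\end{align}
An accepted cell stores one \emph{witness}: the action at a leaf, or the pair of child signatures at any other node. Algorithm~\ref{alg:flow} gives the procedure. Each state is exactly one leaf, so following the witnesses from the root assigns it exactly one action, however many predecessors it has.

\begin{algorithm}[ht]
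\footnotesize
\caption{\texttt{FlowMDP}$[\delta]$}\label{alg:flow}
Compute a decomposition of width $w$ (Lemma~\ref{lem:dec})\\
\For{each node $X$, children before parents}{
Compute $\cL(X)$ and $\cL(\overline X)$ (Lemma~\ref{lem:net})\\
\For{each signature of $X$}{
Try all witnesses, using \eqref{eq:l1}--\eqref{eq:l2} at a leaf and \eqref{eq:j1}--\eqref{eq:j4} otherwise\\
If a witness is found, accept the signature and store the witness
}
}
$\Pi\leftarrow\varnothing$\\
\For{each accepted signature of the root $V$}{
Follow the witnesses to the leaves and add the resulting policy to $\Pi$
}
\Return $\Pi$
\end{algorithm}

\begin{lemma}\label{lem:complete}
For every policy $\pi$, some accepted signature of the root has $z_V(j)\approx_1F_j(\pi)$ for all $j$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:range} and~\ref{lem:net}, we can choose at every node a signature with
\[
\inn^i_X\approx_1\Phi^i_\pi(\overline X),\qquad \out^i_X\approx_1\Phi^i_\pi(X),\qquad z_X(j)\approx_1F_j(\pi,X).
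\]
The exact quantities satisfy \eqref{eq:l1}--\eqref{eq:j4} with equality. At a leaf this follows from \eqref{eq:flow}. At other nodes it follows from the disjoint unions $X=Y\cup Y'$, $\overline Y=\overline X\cup Y'$ and $\overline{Y'}=\overline X\cup Y$. Substituting the signatures changes each side by a factor of at most $\beta$, so all conditions hold. By induction from the leaves, all chosen signatures are accepted.
\end{proof}

\begin{lemma}\label{lem:sound}
The policy $\hat\pi$ obtained from an accepted signature of the root satisfies $z_V(j)\approx_{4nh+2n}F_j(\hat\pi)$ for all $j$.
\end{lemma}
\begin{proof}
The witnesses select one signature at every node, and thus numbers $\hat\mu^i(s)$ for all states. Put $\phi^i(s,t)=\hat\mu^i(s)g_i(s)T_{\hat\pi}(s,t)$.

We first go up the decomposition. For every node $X$ and every $t\notin X$,
\begin{equation}\label{eq:up}
\out^i_X(t)\approx_{2|X|}\sum_{s\in X}\phi^i(s,t),\qquad
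z_X(j)\approx_{2|X|}\sum_{s\in X}\hat\mu^{i(j)}(s)f_j(s,\hat\pi(s)).
\end{equation}
At a leaf these are \eqref{eq:l1} and \eqref{eq:l2}. The inductive step follows from \eqref{eq:j1} and \eqref{eq:j4}, since $2+2\max(|Y|,|Y'|)\le2|X|$.

We next go down. For every node $X$ of depth $d$ and every $t\in X$,
\begin{equation}\label{eq:down}
\inn^i_X(t)\approx_{2n+2d}\sum_{s\notin X}\phi^i(s,t).
\end{equation}
At the root both sides are zero. For a child $Y$ of $X$ with sibling $Y'$, add \eqref{eq:down} for $X$ to the first part of \eqref{eq:up} for $Y'$. For $t\in Y$ this gives
\[
\inn^i_X(t)+\out^i_{Y'}(t)\approx_{2n+2d}\sum_{s\notin Y}\phi^i(s,t).
\]
Now \eqref{eq:j2} yields \eqref{eq:down} for $Y$. The case of $Y'$ uses \eqref{eq:j3} in the same way.

Finally we go forward in time. Leaves have depth less than $n$, and $\phi^i(t,t)=0$. So \eqref{eq:down} gives $\hat\mu^i(s_0)=1$ and, for $t\in\cS_k$ with $k\ge1$,
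\[
\hat\mu^i(t)\approx_{4n}\sum_{s\in\cS_{k-1}}\hat\mu^i(s)\,g_i(s)\,T_{\hat\pi}(s,t).
\]
Comparing with \eqref{eq:flow}, induction on $k$ shows that $\hat\mu^i(t)\approx_{4nk}\mu^i_{\hat\pi}(t)$ for $t\in\cS_k$. Substituting this into the second part of \eqref{eq:up} with $X=V$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Consider an instance of transition width $w$ with $m$ constraints, $q$ of which are chance constraints, and let $D=(q+1)w+m$. For every $\epsilon\in(0,1)$, an $\epsilon$-cover can be computed deterministically in time $(N/\epsilon)^{O(D)}$. Within the same time, one can return an $\epsilon$-bicriteria solution or correctly report infeasibility.
\end{theorem}
\begin{proof}
Run \texttt{FlowMDP} with $\delta=1/\lceil1/\epsilon\rceil$. Since $h\le n-1$, we have $4nh+2n+1\le4n^2$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, every policy $\pi$ has some $\hat\pi\in\Pi$ with $F_j(\hat\pi)\approx_{4n^2}F_j(\pi)$ for all $j$. As $\beta^{4n^2}\le e^{\delta/2}\le1+\delta$, the set $\Pi$ is a $\delta$-cover, and hence an $\epsilon$-cover.

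Every node satisfies $\rho(X)+\rho(\overline X)\le w$. So its number of signatures is at most
\[
(|\cA|\,n\,|\Gamma|)^{(q+1)w}\,|\Gamma|^{m+1}=(N/\epsilon)^{O(D)}.
\]
There are $2n-1$ nodes. At each node we test all triples of signatures, or all pairs of a signature and an action. Each test takes time polynomial in $N/\epsilon$, which gives the running time.

For the last claim, evaluate the members of $\Pi$ exactly by \eqref{eq:flow}. Among those with $F_j\le(1+\epsilon)P_j$ for all $j\ge1$, return one of largest utility, and report infeasibility if there is none. If the instance is feasible, the member that covers an optimal policy qualifies. Its utility is at least $\OPT(P)/(1+\epsilon)\ge(1-\epsilon)\OPT(P)$.
\end{proof}

\subsection{Exactly Feasible Policies}
A cover also gives an upper bound on $\OPT(P)$. Algorithm~\ref{alg:safe} refines the cover until a feasible member comes close to this bound.

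\begin{algorithm}[ht]
\footnotesize
\caption{\texttt{safe-FlowMDP}$[P,\epsilon]$}\label{alg:safe}
$\delta_0\leftarrow1/\lceil4/\epsilon\rceil$\\
\For{$\delta=\delta_0,\ \delta_0/2,\ \delta_0/4,\dots$}{
$\Pi\leftarrow\texttt{FlowMDP}[\delta]$\\
$\Pi^-\leftarrow$ the members of $\Pi$ that are feasible for $P$\\
$\Pi^+\leftarrow$ the members of $\Pi$ that are feasible for $(1+\delta)P$\\
\lIf{$\Pi^+=\varnothing$}{\Return ``infeasible''}
$v^\pm\leftarrow$ the largest utility in $\Pi^\pm$, or $-\infty$ if the set is empty\\
\lIf{$v^-\ge(1-\epsilon)(1+\delta)v^+$}{\Return a member of $\Pi^-$ with utility $v^-$}
}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $\epsilon\in(0,1)$. On every input, \texttt{safe-FlowMDP} either correctly reports infeasibility or returns a feasible policy of utility at least $(1-\epsilon)\OPT(P)$.

Moreover, fix an instance, a budget vector $P^\circ$ and $\eta\in(0,1)$. There are $O(N/\epsilon)$ intervals of total length at most $\eta$ such that, for every input budget $P=e^xP^\circ$ with $x$ outside these intervals, the running time is $(N/(\epsilon\eta))^{O(D)}$.
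\end{theorem}
\begin{proof}
If $P$ is feasible, the member that covers an optimal policy lies in $\Pi^+$. Then $\Pi^+\ne\varnothing$ and $\OPT(P)\le(1+\delta)v^+$, so both kinds of answer are correct. There are finitely many policies, so $\Pi^+=\Pi^-$ once $\delta$ is small enough. The algorithm then stops, since $(1-\epsilon)(1+\delta)\le1$.

For the running time, divide the possible optima into the classes $\{-\infty\}$, $\{0\}$ and $[(1+\epsilon/2)^k,(1+\epsilon/2)^{k+1})$ for $k\in\mathbb Z$. The function $x\mapsto\OPT(e^xP^\circ)$ is non-decreasing, and by Lemma~\ref{lem:range} it meets $L=O(N/\epsilon)$ classes. So its class changes at fewer than $L$ points. Exclude all $x$ within distance $\delta^*=\eta/(2L)$ of these points.

Let $x$ be any other value and let $\delta\le\min(\delta_0,\delta^*)$. Since $\ln(1+\delta)\le\delta^*$, the values $\OPT(P/(1+\delta))$ and $\OPT((1+\delta)P)$ lie in the same class. If this class is $\{-\infty\}$, then $\Pi^+$ is empty. Otherwise,
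\[
v^-\ge\frac{\OPT(P/(1+\delta))}{1+\delta}
\ge\frac{\OPT((1+\delta)P)}{(1+\delta)(1+\epsilon/2)}
\ge\frac{v^+}{(1+\delta)(1+\epsilon/2)}.
\]
As $\delta\le\epsilon/4$, we have $(1-\epsilon)(1+\delta)^2(1+\epsilon/2)\le e^{-\epsilon+2\delta+\epsilon/2}\le1$, so the stopping test succeeds. Thus the last value of $\delta$ is $\Omega(\epsilon\eta/N)$, and Theorem~\ref{thm:main} gives the bound.
\end{proof}

\begin{corollary}
Fix the number of constraints, and suppose that the cluster size, the treewidth or the rank of the transitions is bounded. Then an $\epsilon$-bicriteria solution of a feasible instance can be found in time polynomial in $N/\epsilon$. For CC-MDP with one constraint, \texttt{safe-FlowMDP} runs in time polynomial in $N/(\epsilon\eta)$ for all $\Delta\in(0,1]$ outside $O(N/\epsilon)$ intervals of total length at most $\eta$.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:classes} with Theorems~\ref{thm:main} and~\ref{thm:exact}. For the second claim take $P^\circ=1$, and note that $x\mapsto e^x$ does not increase lengths on $x\le0$.
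\end{proof}

\section{Hardness}
All results in this section use a single constraint. In each construction, costs lie in $[0,1]$ and occur on one level only. Placing them as failure probabilities on the corresponding states makes the probability of failure equal to the expected cost. So each result holds for both C-MDP and CC-MDP. Unspecified utilities and costs are zero, and a state with fewer than $|\cA|$ listed actions repeats one of them.

\subsection{Clusters of Size Two}
A \emph{lane instance} has states $(i,j)$ on level $i+1$, for $0\le i\le\ell+1$ and lanes $1\le j\le\psi$. Its horizon is $h=\ell+3$. The initial state moves to $(0,j)$ with probability $\omega_j>0$. For $i\le\ell$, action $j'$ moves $(i,j)$ to $(i+1,j')$. This move is certain except from the states $(i,1)$ with $1\le i\le\ell$. There it succeeds with probability $p_i$, and otherwise the run enters a private path that continues to level $h$. The state $(\ell+1,j)$ has utility $u_j$ and cost $c_j$, and moves to its own terminal state. A state on a private path overlaps only itself, so clusters have at most $\psi$ states.

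A policy determines a \emph{route} through the lane states from each $(0,j)$. Let $\sigma(j)$ be the last lane of route $j$. Let $I_j$ be the set of $i\in\{1,\dots,\ell\}$ for which the route visits $(i,1)$. With $p(I)=\prod_{i\in I}p_i$, we have
\begin{equation}\label{eq:lane}
F_0=\sum_j\omega_j\,p(I_j)\,u_{\sigma(j)},\qquad F_1=\sum_j\omega_j\,p(I_j)\,c_{\sigma(j)}.
\end{equation}

\begin{lemma}\label{lem:lane}
If $\sigma$ is the identity, then $I_1,\dots,I_\psi$ partition $\{1,\dots,\ell\}$. Conversely, every partition into $\psi$ labeled, possibly empty parts arises from a policy for which $\sigma$ is the identity.
\end{lemma}
\begin{proof}
Under a Markov policy, routes that meet never separate. If $\sigma$ is the identity, the routes are therefore disjoint, and exactly one of them visits each $(i,1)$. Conversely, for each $1\le i\le\ell$ assign the routes to distinct lanes, giving lane $1$ to the route whose part contains $i$. Assign route $j$ to lane $j$ for $i=0$ and $i=\ell+1$. Each lane state is used by one route, so these choices define a policy.
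\end{proof}

\begin{theorem}\label{thm:two}
The following tasks are NP-hard on feasible instances with two actions and clusters of at most two states.
\begin{enumerate}
\item[(a)] Distinguishing $\OPT(P)=0$ from $\OPT(P)>3/16$, with utilities in $\{0,1\}$.
\item[(b)] Finding a policy with $F_0\ge\OPT(P)$ and $F_1\le\frac65P$.
\end{enumerate}
In particular, there is no FPTAS under $2$-local transitions unless \textup{P${}={}$NP}.
\end{theorem}
\begin{proof}
We reduce from \textsc{Partition} \cite{karp}. Given positive integers $a_1,\dots,a_\ell$ with even sum $2B$, the question is whether $a(I):=\sum_{i\in I}a_i$ equals $B$ for some $I$. Let $\xi=1/(1000B^2)$ and $\kappa=e^{-1/8}/2$. In polynomial time, compute rationals $p_i$ and $P$ with
\[
\Big|\ln p_i+\frac{a_i}{8B}\Big|\le\frac\xi\ell,\qquad \kappa e^{\xi}\le P\le\kappa e^{2\xi}.
\]
Then $p_i<1$, $1/3<P<1/2$, and $p(I)\ge e^{-1/4-\xi}>3/4$ for every $I$. Take two lanes with
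\[
\omega=(\tfrac14,\tfrac34),\qquad u=(1,0),\qquad c=(1,\tfrac13).
\]

(a) There are three kinds of policy. If $\sigma(2)=1$, then $F_1>9/16>P$. If $\sigma(1)=\sigma(2)=2$, then $F_0=0$ and $F_1\le1/3$, so the instance is feasible. Otherwise $\sigma$ is the identity, and \eqref{eq:lane} gives $F_0>3/16$ and $F_1=(p(I_1)+p(I_2))/4$. By Lemma~\ref{lem:lane}, $a(I_1)+a(I_2)=2B$. So $F_1$ is within a factor $e^{\xi}$ of
\[
\kappa\cosh\frac{a(I_1)-B}{8B}.
\]
If $a(I_1)=B$, then $F_1\le P$. If not, then $\cosh x\ge1+x^2/2$ gives
\[
F_1\ge\kappa e^{-\xi}\Big(1+\frac1{128B^2}\Big)>\kappa e^{-\xi}(1+7\xi)>\kappa e^{2\xi}\ge P.
\]
By Lemma~\ref{lem:lane}, a policy with $F_0>0$ and $F_1\le P$ thus exists exactly for yes-instances, and any such policy has $F_0>3/16$.

(b) On every state of level $h-1$, including those on private paths, replace the utility and cost $(U,C)$ by $(1-C,1-U)$. Every run visits one such state, so the new criteria are $F_0'=1-F_1$ and $F_1'=1-F_0$. Use the budget $13/16$, which is met whenever $\sigma$ is the identity. For a yes-instance, the new optimum is at least $1-P$. A policy as in (b) then has $F_0'\ge1-P$ and $F_1'\le39/40$, so $F_1\le P$ and $F_0>0$. Testing these two inequalities decides \textsc{Partition}.
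\end{proof}

\begin{remark*}
The analysis in \cite{khonji} assumes that $\OPT$ is at least the largest single utility. This does not avoid (a): adding utility $1$ at $s_0$ meets the assumption and leaves a gap between $1$ and $19/16$. The construction also shows where that analysis breaks. For given utility targets, the cluster update keeps only a choice that minimizes the sum of the risks in the cluster. The risk at $s_0$ is a weighted sum of these risks, and the weights depend on earlier actions. The theorem does not affect the case of trees.
\end{remark*}

\subsection{Local Transitions with Unbounded Clusters}
Locality alone is not enough even for a bicriteria scheme. A satisfiability reduction of a similar shape appears in \cite{gan} for a different type of constraint.

\begin{theorem}\label{thm:local}
There is a constant $\epsilon_0>0$ such that, on feasible instances with horizon $3$ and $16$-local transitions, it is NP-hard to find a policy with $F_0\ge(1-\epsilon_0)\OPT(P)$ and $F_1\le2P$.
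\end{theorem}
\begin{proof}
Consider 3-CNF formulas in which each variable occurs in five clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\gamma$ fraction of the clauses can be satisfied \cite{feige}.

Given such a formula with $b$ clauses, create a state on level $1$ for each clause and each variable, and a state on level $2$ for each literal. From $s_0$, each clause state has probability $x$ and each variable state has probability $3bx$, where $x$ makes the total one. A clause or variable state chooses one of its literals and moves to it. A literal state has two actions, \emph{on} and \emph{off}, and each leads to its own terminal state. The action \emph{on} has utility $1$ and cost $1$. For CC-MDP, its terminal state has failure probability $1$ instead. Set $P=bx$. Turning every literal off is feasible.

A clause state overlaps itself, at most three variable states and at most twelve other clause states. A variable state overlaps at most six states, and all other states overlap only themselves. So the transitions are $16$-local.

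Given a satisfying assignment, turn on exactly the true literals. Send each clause state to a true literal and each variable state to its false literal. Then $F_0=F_1=P$.

Conversely, suppose $F_1\le2P$. Each variable state has probability $3P$, so it must move to a literal that is off. The literals that are on therefore extend to a truth assignment, and this assignment satisfies at least $F_0/x$ clauses. For a no-instance, $F_0\le(1-\gamma)P$. Any $\epsilon_0<\gamma$ proves the claim.
\end{proof}

\subsection{Optimality of the Exponent}
\begin{theorem}\label{thm:eth}
Under ETH, no algorithm finds $\epsilon$-bicriteria solutions of feasible instances with clusters of at most $\psi$ states in time $f(\psi,\epsilon)N^{o(\psi)}$, for any function $f$. By Lemma~\ref{lem:classes}, the same holds with $w$ in place of $\psi$.
\end{theorem}
\begin{proof}
Bringmann, D\"urr and W\c{e}grzycki \cite[Thm.~1.1]{bdw} prove that, under ETH, one cannot decide in time $2^{o(\ell)}B^{o(\psi)}$ whether $\ell$ positive integers fit into $\psi$ bins of capacity $B$. We may assume that $\psi\ge2$ and that the integers sum to at most $\psi B$. Add items of size one until the items $a_1,\dots,a_\ell$ sum to exactly $\psi B$. Now $\ell\le\psi B$, and a packing is a partition into $\psi$ parts of sum $B$.

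Let $b=2\psi$, $R=b^{\psi B+1}$, $S=\sum_{j=1}^\psi R^j$ and $\kappa=b^{-B}/S$. Take the lane instance with
\[
p_i=b^{-a_i},\qquad \omega_j=R^j/S,\qquad u_j=c_j=R^{-j},\qquad P=\psi\kappa .
\]
Its size is $N=(\psi B)^{O(1)}$. By \eqref{eq:lane},
\[
F_0=F_1=\kappa\sum_{j=1}^\psi b^{x_j},\qquad x_j=B-a(I_j)+(j-\sigma(j))(\psi B+1).
\]
Since $|B-a(I_j)|\le\psi B$, the integer $x_j$ is zero exactly when $\sigma(j)=j$ and $a(I_j)=B$.

Suppose that a packing exists. Then $\OPT(P)=\psi\kappa$ by Lemma~\ref{lem:lane}. For $\epsilon=1/(4\psi)$, an $\epsilon$-bicriteria solution satisfies
\[
\psi-\tfrac14\le\sum_jb^{x_j}\le\psi+\tfrac14 .
\]
The upper bound forces $x_j\le0$ for all $j$. If some $x_j$ were negative, the sum would be at most $\psi-1+1/(2\psi)<\psi-\frac14$. So all $x_j$ are zero, and by Lemma~\ref{lem:lane} the sets $I_j$ form a packing. Running the supposed algorithm for its time bound and checking its output thus decides bin packing in time $f'(\psi)B^{o(\psi)}$ for some function $f'$, a contradiction.
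\end{proof}

\section{Conclusion}
For deterministic Markov policies in (C)C-MDP, locality of transitions does not yield an approximation scheme, whereas bounded transition width yields a fully polynomial bicriteria scheme. The scheme handles trees of clusters, graphs of bounded treewidth and dense low-rank MDPs, with any fixed number of constraints. Its slack in the budgets is unavoidable in the worst case and can be removed for all but a small set of budgets. Its exponent is optimal in the width under ETH. We leave open whether the term $qw$ in the exponent is necessary, and whether the result extends to stationary policies for stochastic shortest paths with cycles.

\end{document}
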